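# Risk Bounds and Stopping Rules for the Edited Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson's editing deletes each training point that is outvoted by its $k$ nearest neighbors, and then classifies by the nearest survivor. Tomek's variant repeats the deletion for $t$ rounds. The original analysis was found to be flawed in 1977, and to our knowledge no valid risk bound has replaced it beyond the real line. We analyze both procedures in every dimension and for every distribution with binary labels. For fixed $k$ and $t$, editing strictly improves on the nearest neighbor rule whenever improvement is possible, but then never attains the Bayes risk. One round has asymptotic excess risk at most $1/\sqrt{e(k+1)}$, and its worst case is asymptotic to $c_*/\sqrt k$ with $c_*\approx0.17$. Editing is universally consistent if and only if $k\to\infty$, $k/n\to0$, and the number of rounds stays bounded. Any unbounded number of rounds can push the error arbitrarily close to one on a noiseless problem. A stopping rule that counts deletions prevents this. If the features have a density, no stopping is needed, and editing attains the minimax rate under standard regularity conditions.

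**Keywords:** Edited Nearest Neighbor Rule, Data Cleaning, Universal Consistency, Stopping Rules, Intersecting Families

## 1 Introduction

More than fifty years ago, Wilson (1972) proposed that a classifier should clean its own training set. Each label is compared with the majority label of the point's $k$ nearest neighbors, the dissenting points are discarded, and the nearest neighbor rule is applied to what remains. Tomek (1976) proposed repeating this step, possibly until nothing changes. Both procedures are still standard tools for noisy and imbalanced data (Batista et al., 2004; Lemaître et al., 2017).

A small example shows why they are hard to analyze. Take $k=1$ and a region in which each label is wrong with probability $\alpha<1/2$. A point is kept with a wrong label with probability $\alpha^2$, and with a right label with probability $(1-\alpha)^2$. This suggests that the nearest survivor is wrong with probability $\alpha^2/(\alpha^2+(1-\alpha)^2)$, which would bound the asymptotic risk by $1.21$ times the Bayes risk. Wilson argued in essentially this way.

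As Penrod and Wagner (1977) pointed out, the argument fails because survivors are dependent. Two mutual nearest neighbors, for instance, survive or disappear together. Repetition deepens the problem, since the labels then also determine who votes on whom.

This left three basic questions open.

1. Does editing improve on the nearest neighbor rule, and by how much?
2. Does repeating it lead to the Bayes risk?
3. For which choices of $k$ and of the number of rounds is it universally consistent?

## 2 Outline

We answer these questions for the original leave-one-out procedure, without sample splitting.

For the first question, we show that any fixed number of rounds is strictly better than the nearest neighbor rule, unless that rule is already optimal (Theorem 7). Editing preserves a partial order on labeled samples. The sets of wrong labels that fool the edited rule therefore form an intersecting family, and extremal set theory bounds their probability.

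For one round, a label-flipping argument gives more. The rule is asymptotically at least as good as a vote of $k+1$ neighbors in which ties count against it (Theorem 8). In high dimensions it can be essentially as bad as a vote of $k$ neighbors (Proposition 9). For $k=1$, the best distribution-free factor over the Bayes risk is thus $2$ rather than $1.21$.

The answer to the second question is no. With $k$ fixed, small clusters of wrong labels survive forever (Theorem 14). Prolonged editing can also erase an entire class in the absence of noise (Theorem 13).

For the third question we obtain a complete characterization (Theorem 15). We bound the number of points that editing treats incorrectly, and show that it grows at most linearly in the number of rounds. This count controls the risk at all rounds simultaneously, which also yields a stopping rule (Corollary 12).

Section 3 reviews earlier work and Section 4 fixes the setting. Section 5 states the results, Section 6 illustrates how repeated editing fails, and Section 7 lists what remains open. The proofs are in Appendix A.

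## 3 Related Work

Cover and Hart (1967) found the asymptotic risk of the nearest neighbor rule. Stone (1977) proved universal consistency of the $k$-nearest neighbor rule, and Devroye (1981) gave sharp asymptotic bounds on its risk.

For editing, Wagner (1973) revisited Wilson's convergence argument. The closest work to ours is Penrod and Wagner (1977), who identified the dependence problem and analyzed a modified rule in one dimension. Tomek's evidence for repetition was mainly experimental. Chapter 19 of Devroye et al. (1996) surveys the area.

### 3.1 Connections to Sample Splitting and Denoising

Devijver and Kittler (1980, 1982) avoid the dependence by letting one part of the sample edit another. Their Multiedit algorithm draws a new split in each round, and in their asymptotic analysis its risk approaches the Bayes risk as the rounds increase. Theorem 14 shows that this does not carry over to leave-one-out editing.

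Consistent or rate-optimal 1-nearest neighbor rules can also be obtained by relabeling prototypes with local majorities (Kontorovich and Weiss, 2015; Xue and Kpotufe, 2018). There, a point is not selected according to its own label. Bahri et al. (2020) show under regularity conditions that one $k$-nearest neighbor filter identifies corrupted labels. Cannings et al. (2020) and Reeve and Kabán (2019) study unedited rules under label noise.

### 3.2 Connections to the Techniques Used Here

Lemma 3 is Stone's, and Lemma 4 makes his approximation argument uniform over subsamples. The label coupling in Lemma 6 is standard (Devroye et al., 1996, Chapter 5). Theorem 7 uses a stability theorem of Friedgut (2008). Multiscale constructions like ours are familiar from counterexamples in infinite dimensions (Cérou and Guyader, 2006).

Theorem 11 confines all randomness to the initial sample and bounds later changes along each path. Rodemann and Bailie (2025) use this device for sample updates that are Lipschitz in Wasserstein distance. Editing is discontinuous, so we count deletions instead.

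## 4 The Editing Process

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ and a test pair $(X,Y)$ be i.i.d. in $\mathbb R^d\times\{-1,1\}$, and let $\mu$ be the law of $X$. Put

$$r(x)=\mathbb E[Y\mid X=x],\qquad s(x)=\operatorname{sign}r(x)\in\{-1,0,1\},\qquad \alpha(x)=\frac{1-|r(x)|}2 .$$

Inside expectations, $\alpha$ stands for $\alpha(X)$. The Bayes risk and the asymptotic nearest neighbor risk are

$$R^*=\mathbb E\alpha,\qquad R_{\rm NN}=R^*+\mathbb E[(1-2\alpha)\alpha].$$

A classifier $g$ has excess risk $\mathbb E[(1-2\alpha)\mathbf 1\{g(X)\ne s(X)\}]$.

Distances are Euclidean. Each point, including the test point, carries an independent uniform mark, and distance ties are broken by the absolute difference of the marks. All rankings are then almost surely strict. By the *position* of a point we mean its feature vector together with its mark. Throughout, $k=2j-1<n$ is odd.

**Definition 1 (Editing).** Let $S_0=\{1,\dots,n\}$. A point $i\in S_t$ is *outvoted* if, scanning $S_t\setminus\{i\}$ from nearest to farthest, it meets $j$ points of the opposite label before it has met $j$ of its own. Deleting all outvoted points simultaneously gives $S_{t+1}$, and $S_\infty=\bigcap_tS_t$. The *edited rule* $g_{k,t}$ predicts the label of the nearest point of $S_t$, or of $S_0$ if $S_t$ is empty. Its error probability given the sample is $L_n(k,t)$.

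When $|S_t|>k$, being outvoted means disagreeing with the majority of the $k$ nearest remaining points. Thus $t=1$ is Wilson's rule and $t=\infty$ is Tomek's unlimited editing.

**Definition 2 (Distortion).** A sample point is *clean* if $Y_i=s(X_i)$ and *noisy* if $Y_i=-s(X_i)$. For $t\ge1$, the *distortion* $D_t$ is the number of clean points outside $S_t$ plus the number of noisy points in $S_1$.

The dimension enters through the following classical fact.

**Lemma 3 (Cone Lemma; Stone, 1977).** *There is a constant $\gamma=\gamma(d)$ such that, in any finite set of positions, each point is among the $m$ nearest neighbors of at most $\gamma m$ others.*

## 5 Does Editing Help?

Each result states which of the following conditions it needs. Section 5.1 needs none.

**Condition 1 (Growing Neighborhoods).** $k=k_n\to\infty$ and $k_n/n\to0$.

**Condition 2 (Density).** $\mu$ has a Lebesgue density.

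**Condition 3 (Regularity).** There are $\beta\in(0,1]$, $\nu\ge0$ and $C\ge1$ such that, for all $x,x'$ in the support of $\mu$, all $\rho\in(0,1]$ and all $u>0$,

$$|r(x)-r(x')|\le C\|x-x'\|^\beta,\qquad \frac{\rho^d}C\le\mu(B(x,\rho))\le C\rho^d,\qquad \mathbb P(0<|r(X)|\le u)\le Cu^\nu .$$

Since $S_t$ depends on the labels, we need to know that neighbors resemble each other in *every* subsample. Let $N_m(i,S)$ be the $m$ points of $S\setminus\{i\}$ nearest to $i$, or all of them if there are fewer. Define

$$\Delta_n(f,m)=\max_{S\subseteq\{1,\dots,n\}}\ \frac1{nm}\sum_{i\in S}\ \sum_{l\in N_m(i,S)}|f(X_i)-f(X_l)| .$$

**Lemma 4 (Uniform Neighbor Lemma).** *If $f$ is bounded and measurable and $m_n/n\to0$, then $\mathbb E\Delta_n(f,m_n)\to0$.*

### 5.1 Risk Bounds for a Fixed Number of Rounds

We begin with the structural property behind the comparison with $R_{\rm NN}$.

**Lemma 5 (Monotonicity).** *Fix all positions. For every $k$ and $t$, the prediction of $g_{k,t}$ is an odd and coordinatewise nondecreasing function of the labels.*

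In the *homogeneous model*, the positions are fixed, one label is designated as right, and each sample point independently receives the wrong label with probability $\alpha\le1/2$. The next lemma reduces the general problem to this model.

**Lemma 6 (Localization).** *Fix $k$ and $1\le t<\infty$. Let $e_n$ be the probability of a wrong prediction in the homogeneous model, with the sampled positions and noise level $\alpha(X)$. Then*

$$\mathbb EL_n(k,t)-R^*=\mathbb E[(1-2\alpha)e_n]+o(1).$$

*Moreover, in the homogeneous model $\mathbb P(S_t=\emptyset)\to0$, uniformly over positions and noise levels.*

**Theorem 7 (Strict Improvement).** *Fix $k$ and $1\le t<\infty$. Every distribution satisfies $\limsup_n\mathbb EL_n(k,t)\le R_{\rm NN}$. If $R^*<R_{\rm NN}$, then*

$$R^*<\liminf_n\mathbb EL_n(k,t)\le\limsup_n\mathbb EL_n(k,t)<R_{\rm NN}.$$

For Wilson's rule we can quantify the gain independently of the dimension. Let

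$$a_k(\alpha)=\mathbb P(\mathrm{Bin}(k,\alpha)\ge j),\qquad b_k(\alpha)=\mathbb P(\mathrm{Bin}(k+1,\alpha)\ge j).$$

The $k$-nearest neighbor rule has asymptotic excess risk $\mathbb E[(1-2\alpha)a_k(\alpha)]$, and $a_k\le b_k\le2a_k$.

**Theorem 8 (Risk of Wilson's Rule).** *For every $d$, every distribution and every fixed $k$,*

$$\limsup_n\mathbb EL_n(k,1)-R^*\le\mathbb E\big[(1-2\alpha)\min\{\alpha,b_k(\alpha)\}\big]\le\frac1{\sqrt{e(k+1)}} .$$

**Proposition 9 (Sharpness).** *For every $k$, $\alpha\in(0,1/2)$ and $\varepsilon>0$, there are a dimension and a distribution with constant noise level $\alpha$ such that*

$$\limsup_n\mathbb EL_n(k,1)-R^*\ge(1-2\alpha)a_k(\alpha)-\varepsilon .$$

*The supremum of the left side over all dimensions and distributions is $(c_*+o(1))/\sqrt k$ as $k\to\infty$. Here $c_*=\max_{z>0}z\Phi(-z)\approx0.17$, and $\Phi$ is the standard normal distribution function.*

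For $k=1$ the two bounds coincide, since $a_1(\alpha)=\alpha$. Letting $\alpha\to0$ shows that Cover and Hart's factor $2$ cannot be lowered uniformly over dimensions and distributions.

### 5.2 Anytime-Valid Bounds and Universal Consistency

We now let $k$ grow and allow the number of rounds to depend on the data.

**Lemma 10 (Distortion Bound).** *Almost surely, for all finite $t\ge1$,*

$$D_t\le D_1+2(t-1)\big(\gamma D_1+n\Delta_n(s,k)\big).$$

*Also $D_t\le D_1+|S_1\setminus S_t|$ for $1\le t\le\infty$. Under Condition 1, $\mathbb ED_1=o(n)$.*

**Theorem 11 (Anytime-Valid Excess Risk Bound).** *For each $M\le n$ there are functions $A_M,\Xi_M\ge0$ of the initial sample with*

$$\mathbb EA_M\le2^{-M}+M\,\mathbb E\Delta_{n+1}(s,M),\qquad\mathbb E\,\Xi_M^2\le\gamma^2(M+1)^2,$$

*such that almost surely, simultaneously for all $1\le t\le\infty$,*

$$L_n(k,t)-R^*\le A_M+\Xi_M\sqrt{D_t/n}.$$

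**Corollary 12 (Stopping Rules).** *Assume Condition 1, and let $T_n\ge1$ be a data-dependent number of rounds. If the $T_n$ are bounded by a constant, or if $\mathbb E|S_1\setminus S_{T_n}|=o(n)$, then $\mathbb EL_n(k_n,T_n)\to R^*$.*

In particular, one may fix any $q_n\to0$ and keep editing as long as at most $q_nn$ points have been removed after the first round. This rule is universally consistent. Without some restriction on the rounds, the outcome can be nearly as bad as possible.

**Theorem 13 (Collapse Under Prolonged Editing).** *Let $k_n/n\to0$, and let $t_n\in\{1,2,\dots,\infty\}$ satisfy $\limsup t_n=\infty$. For every $\varepsilon\in(0,1)$ there is a distribution on $[0,1]\times\{-1,1\}$ with $R^*=0$ and $\limsup_n\mathbb EL_n(k_n,t_n)\ge1-\varepsilon$.*

The distribution in this theorem is singular. The next result shows that, under Condition 1, it cannot have a density.

**Theorem 14 (Editing Without Stopping).**

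*(a) Under Conditions 1 and 2, $\mathbb E\sup_{1\le t\le\infty}L_n(k_n,t)\to R^*$.*

*(b) Under Condition 3, with $k_n\asymp n^{2\beta/(2\beta+d)}$,*

$$\mathbb E\sup_{1\le t\le\infty}L_n(k_n,t)-R^*=O\big(n^{-\beta(1+\nu)/(2\beta+d)}\big).$$

*(c) Under Condition 2, with $k$ fixed,*

$$\liminf_n\ \mathbb E\inf_{1\le t\le\infty}L_n(k,t)-R^*\ge3^{-d(k+1)}\,\mathbb E[(1-2\alpha)\alpha^{k+1}].$$

The rate in (b) is minimax optimal when $\nu\beta\le d$ (Audibert and Tsybakov, 2007). By (c), even an oracle choice of the round cannot make up for a fixed $k$. Combining these results gives the characterization.

**Theorem 15 (Universal Consistency).** *Fix $d\ge1$ and deterministic sequences $k_n$ and $t_n\in\{1,2,\dots,\infty\}$. Then $\mathbb EL_n(k_n,t_n)\to R^*$ for every distribution on $\mathbb R^d\times\{-1,1\}$ if and only if*

$$k_n\to\infty,\qquad k_n/n\to0,\qquad\limsup_nt_n<\infty .$$

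## 6 Example: A Class That Is Edited Away

Place at least $k+1$ negative points at the origin. Place positive points at $0<p_1<\dots<p_N$, where $p_{i+1}>2p_i$. The negative points vote for each other and are never deleted.

Each positive point meets its remaining predecessors first, then the negative points, and only then its successors. It is therefore outvoted exactly when fewer than $j$ predecessors remain. Each round removes the $j$ leftmost positive points, and after $\lceil N/j\rceil$ rounds none is left.

With $k=3$ and $N=1000$, Wilson's rule removes two points. Unlimited editing lets four negative points erase all thousand positive ones. No single round removes more than two points, so a limit on deletions *per round* would not notice the problem. The cumulative budget in Corollary 12 does. Theorem 13 embeds this configuration at infinitely many scales of one distribution.

## 7 Discussion and Outlook

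The neighborhood size and the number of rounds play different roles. Increasing $k$ removes the excess risk, and increasing $t$ cannot substitute for it. Under Condition 1, further rounds are asymptotically harmless when the features have a density, and otherwise they should be subject to a deletion budget.

Two finer questions are not settled here. For fixed $k\ge3$, Theorem 8 and Proposition 9 differ by a factor of at most two. We conjecture that $b_k$ can be replaced by $a_k$. We also have not shown that Theorem 7 extends to $t=\infty$ under Condition 2. By Theorem 13, it does not extend to all distributions.

## Appendix A. Proofs

### A.1 Proof of Lemma 3 (Cone Lemma)

Place the point $v$ at the origin, and cover $\mathbb R^d\setminus\{0\}$ by finitely many cones of angular diameter less than $60^\circ$. If $y,z$ lie in one cone and $\|y\|\le\|z\|$, then $\|z-y\|<\|z\|$. Among any $m+1$ points of a cone, the farthest thus has $m$ points closer to it than $v$. So each cone contributes at most $m$ points.

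Among points located at the origin, at most $m$ with a larger mark and $m$ with a smaller mark count $v$ among their $m$ nearest. Take $\gamma$ to be the number of cones plus two. ∎

### A.2 Proof of Lemma 4 (Uniform Neighbor Lemma)

Fix $\varepsilon>0$ and a continuous, compactly supported $h$ with $\mathbb E|f(X)-h(X)|\le\varepsilon$. Applying Lemma 3 to each $S$ gives

$$\Delta_n(f,m)\le\Delta_n(h,m)+\frac{1+\gamma}n\sum_i|f(X_i)-h(X_i)|.$$

Choose $\delta$ such that $|h(x)-h(x')|\le\varepsilon$ whenever $\|x-x'\|\le\delta$. Partition $\mathbb R^d$ into cubes of diameter $\delta$. Select finitely many of them, say $K$, with total mass at least $1-\varepsilon/(1+\|h\|_\infty)$.

If the cube of $i\in S$ contains more than $m$ points of $S$, then all of $N_m(i,S)$ lies within distance $\delta$ of $X_i$. At most $Km$ other points of $S$ lie in the selected cubes. If $O$ is the number of sample points outside these cubes, then

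$$\Delta_n(h,m)\le\varepsilon+2\|h\|_\infty(Km+O)/n .$$

Hence $\limsup_n\mathbb E\Delta_n(f,m_n)\le(4+\gamma)\varepsilon$. ∎

### A.3 Proof of Lemma 5 (Monotonicity)

Oddness holds because Definition 1 treats the two labels symmetrically.

Describe the current sample by its sets $(S^+,S^-)$ of positive and negative points. Write $(S^+,S^-)\preceq(\tilde S^+,\tilde S^-)$ if $S^+\subseteq\tilde S^+$ and $S^-\supseteq\tilde S^-$. Changing a label from $-1$ to $1$ increases the initial state in this order.

Let $\tau(v,S)$ be the rank, in $v$'s ordering of the full sample, of the $j$th nearest member of $S\setminus\{v\}$. Set it to $\infty$ if there is no such member. A point $v\in S^+$ is kept exactly when $\tau(v,S^+)\le\tau(v,S^-)$. In that case

$$\tau(v,\tilde S^+)\le\tau(v,S^+)\le\tau(v,S^-)\le\tau(v,\tilde S^-),$$

so $v$ is also kept in the larger state. Symmetrically, a negative point kept in the larger state is kept in the smaller one. Every round therefore preserves $\preceq$.

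Let $F$ be the label of the nearest survivor, with $F=0$ if there is none. Then $F$ is nondecreasing with respect to $\preceq$. The prediction is $\operatorname{sign}(2F+y)$, where $y$ is the label of the nearest point of $S_0$, so it is nondecreasing too. ∎

### A.4 Proof of Lemma 6 (Localization)

Give the test point the index $0$. For $k\le m<n$, let $G_m$ be the directed graph in which each vertex points to its $m$ nearest *sample* points other than itself. Let $\Gamma_m(v,q)$ be the set of vertices reachable from $v$ in at most $q$ steps. It has at most $(m+1)^q$ elements.

**Step 1: Survivors are nearby.** Call a sample point $v$ *sheltered* if the labels are constant on $\Gamma_k(v,t)$. Induction on $q$ then gives $\Gamma_k(v,t-q)\subseteq S_q$, because a point is kept if its $k$ original neighbors are present and agree with it. So sheltered points belong to $S_t$.

By Lemma 3, each set $\Gamma_k(v,t)$ meets $\Gamma_k(u,t)$ for at most $Q=(k+1)^t(\gamma k+1)^t$ sample points $u$. Among any $m$ sample points, we can thus choose at least $m/Q$ whose sets are disjoint. In the homogeneous model these are sheltered independently, each with probability at least $p_0=2^{-(k+1)^t}$.

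Let $H_m$ be the event that every vertex of $\Gamma_m(0,t)$ has at least $k$ sheltered points among its $m$ nearest. Then

$$\mathbb P(H_m^c)\le\delta_m:=(m+1)^t\,\mathbb P\big(\mathrm{Bin}(\lceil m/Q\rceil,p_0)<k\big),$$

and $\delta_m\to0$ as $m\to\infty$. Since $S_t\neq\emptyset$ on $H_m$, this proves the last claim of the lemma.

**Step 2: The prediction is local.** Suppose two labelings agree on $\Gamma_m(0,2t+1)$ and one satisfies $H_m$. Then both do. We show by induction that their sets $S_q$ agree on $\Gamma_m(0,t+1-q)$ for $q\le t$.

This is trivial for $q=0$. Let $q<t$, and let $v\in\Gamma_m(0,t-q)$ be a sample point. Its $m$ nearest points lie in $\Gamma_m(0,t+1-q)$ and include $k$ members of $S_t\subseteq S_q$. Its $k$ nearest points in $S_q$ are therefore the same under both labelings, and so is its membership in $S_{q+1}$.

At $q=t$, the survivors among the $m$ nearest neighbors of the test point agree, and there is at least one. So the predictions agree.

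**Step 3: Coupling.** Take independent uniform variables $\xi_i$. Set $Y_i=1$ exactly when $\xi_i\le(1+r(X_i))/2$, and $Y_i'=1$ exactly when $\xi_i\le(1+r(X))/2$. Given the positions, $Y'$ follows the homogeneous model.

The $(m+1)$-nearest neighbor graph on all $n+1$ points contains $G_m$. Give each of its edges $(u,v)$ the weight $|r(X_u)-r(X_v)|$, where $X_0=X$. Let $\Sigma_u$ be the total weight of the edges whose tail is reachable from $u$ in at most $2t$ steps. Then $|r(X_v)-r(X)|\le\Sigma_0$ for all $v\in\Gamma_m(0,2t+1)$.

By Lemma 3, each edge contributes to at most $(\gamma(m+1)+1)^{2t}$ of the sums $\Sigma_u$. Exchangeability and Lemma 4 give

$$\mathbb E\Sigma_0\le(\gamma(m+1)+1)^{2t}(m+1)\,\mathbb E\Delta_{n+1}(r,m+1)\to0 .$$

The labelings $Y$ and $Y'$ differ somewhere on $\Gamma_m(0,2t+1)$ with probability at most $(m+1)^{2t+1}\mathbb E\Sigma_0$. By Steps 1 and 2, their predictions differ with probability at most $\delta_m+o(1)$. Let $n\to\infty$ and then $m\to\infty$. ∎

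### A.5 Proof of Theorem 7 (Strict Improvement)

A family of subsets of $\{1,\dots,n\}$ is *intersecting* if no two members, equal or not, are disjoint. Let $P_\alpha$ be the law of a random set that contains each element independently with probability $\alpha\in(0,1/2)$. We use the following theorem.

> **Theorem (Friedgut, 2008).** Every intersecting family $\mathcal F$ has $P_\alpha(\mathcal F)\le\alpha$. For each $c_0>0$ there is $c=c(\alpha,c_0)>0$, independent of $n$, such that $P_\alpha(\mathcal F)>\alpha-c$ implies $P_\alpha(\mathcal F\,\triangle\,\{W:v\in W\})<c_0$ for some $v$.

Work in the homogeneous model with $\alpha\in(0,1/2)$. Let $\mathcal F$ consist of the sets $W$ such that the prediction is wrong when exactly the points of $W$ have wrong labels.

Suppose $W,W'\in\mathcal F$ were disjoint. Then $W^c\supseteq W'$ would belong to $\mathcal F$ by monotonicity, whereas $W^c\notin\mathcal F$ by oddness. So $\mathcal F$ is intersecting, and $e_n\le\alpha$. This inequality is trivial for $\alpha=0$, and Lemma 6 gives the first claim.

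For strictness, we show that $\mathcal F$ is far from every family $\{W:v\in W\}$. Fix $v$. Let $Z$ consist of $v$ and the sample points that have $v$ among their $k$ nearest, so $|Z|\le\gamma k+1$. Put $m=k+\gamma k+1$ and assume $n>m$. Consider the event that $v$ is wrong and all other sample points in $\Gamma_m(0,t+1)$ are right. Its probability is at least $c_0=\alpha2^{-(m+1)^{t+1}}$.

On this event, $v$ is deleted in round one if it lies in $\Gamma_m(0,t)$. We claim that for $1\le q\le t$, all sample points of $\Gamma_m(0,t+1-q)\setminus Z$ belong to $S_q$.

- For $q=1$, the $k$ neighbors of any such point are right, so it is kept.
- For the step from $q\ge1$ to $q+1$, take a sample point $u\in\Gamma_m(0,t-q)\setminus Z$. At least $k$ of its $m$ nearest points lie outside $Z$, and hence in $S_q$. If $v$ is among those $m$ points, it has already been deleted. So all voters of $u$ are right.

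At $q=t$, one of the $m$ nearest neighbors of the test point survives, and all survivors among them are right. The prediction is therefore right although $v$ is wrong. Hence $P_\alpha(\mathcal F\,\triangle\,\{W:v\in W\})\ge c_0$ for every $v$, and Friedgut's theorem gives $e_n\le\alpha-c$.

In the other direction, the prediction is wrong if the nearest sample point is sheltered and wrong. Thus $e_n\ge\alpha^{(k+1)^t}$.

Finally, $R^*<R_{\rm NN}$ means that $\mathbb P(0<\alpha(X)<1/2)>0$. Both strict inequalities now follow from Lemma 6, using the reverse Fatou lemma along an infinite i.i.d. sample for the upper one. ∎

### A.6 Proof of Theorem 8 (Risk of Wilson's Rule)

Work in the homogeneous model with $\alpha>0$, and number the sample points by proximity to the test point. Define the following events:

- $W_i$: point $i$ is wrong.
- $V_i$: at least $j$ of the $k$ neighbors of $i$ are wrong.
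- $E_i$: some point among $i,\dots,n$ survives round one, and the first such point is wrong.
- $C_i=W_1\cap\dots\cap W_{i-1}$.

Set $E_{n+1}=\emptyset$. Point $i$ survives exactly when $W_i$ and $V_i$ both hold or both fail. So $E_i$ holds exactly when at least two of $W_i,V_i,E_{i+1}$ hold. By backward induction, each $E_i$ is increasing in the set of wrong labels. Writing intersections as products,

$$C_iE_i\subseteq C_{i+1}E_{i+1}\ \cup\ C_iW_iV_iE_{i+1}^c\ \cup\ C_iW_i^cV_iE_{i+1}.$$

Correcting the label of point $i$ affects neither $C_i$ nor $V_i$, and it preserves $E_{i+1}^c$. It therefore maps the middle event injectively into $C_iW_i^cV_iE_{i+1}^c$. It also multiplies probabilities by $(1-\alpha)/\alpha\ge1$. Hence

$$\mathbb P(C_iE_i)\le\mathbb P(C_{i+1}E_{i+1})+\mathbb P(C_iW_i^cV_i).$$

At most $h_i=\min\{i-1,k\}$ neighbors of $i$ lie in $\{1,\dots,i-1\}$. Summing the last display gives

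$$\mathbb P(E_1)\le\sum_{i\ge1}\alpha^{i-1}(1-\alpha)\,\mathbb P\big(h_i+\mathrm{Bin}(k-h_i,\alpha)\ge j\big).$$

To evaluate the series, take an infinite i.i.d. sequence of labels and remove its first right one. The series is the probability that at least $j$ of the first $k$ remaining labels are wrong. This happens exactly when at least $j$ of the first $k+1$ original labels are wrong. The series thus equals $b_k(\alpha)$.

It follows that $e_n\le b_k(\alpha)+\mathbb P(S_1=\emptyset)$. We also have $e_n\le\alpha$ from A.5, so Lemma 6 gives the first inequality.

For the second, put $u=1-2\alpha$. Chernoff's bound gives $b_k(\alpha)\le(1-u^2)^j\le e^{-ju^2}$, and $ue^{-ju^2}\le(2je)^{-1/2}$. ∎

### A.7 Proof of Proposition 9 (Sharpness)

Let $v_1,\dots,v_d\in\mathbb R^d$ be orthogonal with $\|v_a\|=1+a/d$. Let $X=\sum_{l\ge0}\theta^lv_{I_l}$, where the *digits* $I_l$ are i.i.d. uniform on $\{1,\dots,d\}$. Let $Y$ be independent of $X$ with $\mathbb P(Y=-1)=\alpha$.

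For $\theta\le1/2$, two points whose digits first differ at index $l$, with values $a$ and $b$, are at distance within $6\theta^{l+1}$ of $\theta^l(\|v_a\|^2+\|v_b\|^2)^{1/2}$. Define a *cell* by fixing the first $l$ digits. For small enough $\theta=\theta(d)$, two properties hold for every $l$:

- Points in one cell are closer to each other than to any point outside it.
- Points in one cell with distinct next digits rank one another in increasing order of that digit.

Take $n=Kd^l$ with $K>2k$. With probability at least $1-4/K-(2K+1)^2/d$, the cell of the test point contains $N\in[K/2,2K]$ sample points, and these and the test point have distinct next digits.

On this event, number the sample points in the cell by that digit. The neighbors of $i\le k$ are $\{1,\dots,k+1\}\setminus\{i\}$, and those of $i>k$ are $\{1,\dots,k\}$. Let $V$ be the majority label of $\{1,\dots,k\}$.

A survivor $i\le k$ carries a label that occurs at least $j+1$ times among the first $k+1$ points, so its label is $V$. A point $i>k$ survives exactly when its label is $V$. The prediction is therefore $-1$ with conditional probability at least $a_k(\alpha)-(1-\alpha)^{K/2-k}$. Choosing $K$ large, then $d$ large, and letting $l\to\infty$ proves the first claim.

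For the second claim, put $u=1-2\alpha$ and observe that

$$b_k(\alpha)-a_k(\alpha)=\binom kj\alpha^j(1-\alpha)^j=\binom kj4^{-j}(1-u^2)^j .$$

This is at most $a_k(\alpha)$, and its product with $u$ is $O(1/k)$ uniformly in $u$. With Theorem 8, the worst-case excess risk is therefore $\sup_\alpha u\,a_k(\alpha)+O(1/k)$.

Put $u=z/\sqrt k$. The central limit theorem gives $a_k(\alpha)\to\Phi(-z)$ uniformly for bounded $z$, and Hoeffding's inequality gives $a_k(\alpha)\le e^{-z^2/2}$. Hence $\sqrt k\sup_\alpha u\,a_k(\alpha)\to c_*$. ∎

### A.8 Proof of Lemma 10 (Distortion Bound)

Suppose a clean point $i$ is deleted in round $t+1\ge2$. Then at least $j$ points $l\in N_k(i,S_t)$ have the opposite label. Each such $l$ is noisy or has $s(X_l)\ne s(X_i)$.

The set $S_t$ contains at most $D_1$ noisy points. By Lemma 3, each lies in $N_k(i,S_t)$ for at most $\gamma k$ points $i\in S_t$. The number of pairs $(i,l)$ of the second kind is at most $nk\Delta_n(s,k)$. Therefore

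$$j(D_{t+1}-D_t)\le\gamma kD_1+nk\Delta_n(s,k).$$

Summing and using $k<2j$ proves the first bound. The second follows from Definition 2.

Let $\bar Y_i$ be the mean label of the $k$ original neighbors of $i$. A point counted by $D_1$ has $r(X_i)\ne0$ and $\operatorname{sign}\bar Y_i\ne s(X_i)$, so $|\bar Y_i-r(X_i)|\ge|r(X_i)|$. Conditioning on the positions and using exchangeability gives $\mathbb E|\bar Y_i-r(X_i)|\le k^{-1/2}+\mathbb E\Delta_n(r,k)$. For any $u>0$, Markov's inequality yields

$$\frac{\mathbb ED_1}n\le\mathbb P(0<|r(X)|<u)+\frac{k^{-1/2}+\mathbb E\Delta_n(r,k)}u .$$

Apply Lemma 4 and then let $u\to0$. ∎

### A.9 Proofs of Theorem 11 (Anytime-Valid Bound) and Corollary 12 (Stopping Rules)

Given the sample, let $A_M$ be the probability that $s(X)\ne0$ and at least one of the following holds:

- One of the $M$ nearest sample points has a value of $s$ different from $s(X)$.
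- None of those $M$ points is clean.

By exchangeability, the first event has unconditional probability at most $M\,\mathbb E\Delta_{n+1}(s,M)$. Given positions for which it fails and $s(X)\neq0$, the $M$ points are independently clean, each with probability at least $1/2$. This proves the bound on $\mathbb EA_M$.

Given the sample, let $w_i$ be the probability that $i$ is among the $M$ nearest neighbors of the test point. Set $\Xi_M^2=n\sum_iw_i^2$. Then $\mathbb E\sum_iw_i^2$ is the expected number of sample points that are among the $M$ nearest of each of two independent test points.

In the pooled set of $n+2$ points, such a sample point is among the $M+1$ nearest of both. By Lemma 3, the pooled set has at most $(n+2)\gamma^2(M+1)^2$ triples $(i,a,b)$ with $a\neq b$ and $i$ among the $M+1$ nearest of both $a$ and $b$. Dividing by the $(n+2)(n+1)$ exchangeable ordered pairs $(a,b)$ gives $\mathbb E\,\Xi_M^2\le\gamma^2(M+1)^2$.

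Let $J_t$ be the set of points counted by $D_t$. Suppose that $s(X)\neq0$, neither event above holds, and none of the $M$ nearest points lies in $J_t$. Among these points, the clean ones are in $S_t$, the noisy ones are not, and there is a clean one. So $g_{k,t}(X)=s(X)$. Consequently, for all $t$,

$$L_n(k,t)-R^*\le A_M+\sum_{i\in J_t}w_i\le A_M+\Xi_M\sqrt{D_t/n}.$$

This proves Theorem 11.

Under either hypothesis of Corollary 12, Lemmas 4 and 10 give $\mathbb ED_{T_n}=o(n)$. The theorem, the Cauchy–Schwarz inequality and Lemma 4 then give $\limsup_n\mathbb EL_n(k_n,T_n)-R^*\le2^{-M}$ for every $M$. ∎

### A.10 Proof of Theorem 13 (Collapse Under Prolonged Editing)

**The distribution.** The cell of level $1$ is $[0,1]$. A cell $[a,a+h]$ of level $l$ has the $M_l$ children

$$\big[a+4^{-i}h,\ a+\tfrac54\,4^{-i}h\big],\qquad i=1,\dots,M_l .$$

To draw $(X,Y)$, start at level $1$. At level $l$, with probability $\pi_l$, stop at the left endpoint of the current cell and set $Y=-1$. Otherwise move to a uniformly chosen child. If the process never stops, let $X$ be the common point of the chosen cells and set $Y=1$.

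Children are disjoint and do not contain the left endpoint of their parent. So $Y$ is a function of $X$, and $R^*=0$. By induction, the distance from a cell to the rest of the support exceeds the length of the cell. Each cell of level $l$ has mass $w_l$, where $w_1=1$ and $w_{l+1}=w_l(1-\pi_l)/M_l$.

**The parameters.** Start with $n_1=1$ and $\pi_1=\varepsilon/2$. Given $n_l$, $\pi_l$ and $w_l$, put

$$\pi_{l+1}=\frac{\varepsilon2^{-l-1}}{n_l},\qquad K_{l+1}=\Big\lceil\frac{2(l+1)}{\pi_{l+1}}\Big\rceil .$$

Since $\limsup t_n=\infty$ and $n/k_n\to\infty$, we can choose $n_{l+1}>n_l$ with $t_{n_{l+1}}\ge4K_{l+1}$ and

$$M_l:=\Big\lceil\frac{n_{l+1}w_l(1-\pi_l)}{K_{l+1}k_{n_{l+1}}}\Big\rceil\ge2l\,n_l^2 .$$

Then $\mathbb P(Y=1)\ge1-\sum_l\pi_l\ge1-\varepsilon$. For $l\ge2$ and $k=k_{n_l}$, we have $K_lk/2\le n_lw_l\le K_lk$.

**The failure.** Draw $n_l$ points, and fix a cell of level $l$. Call the cell *vulnerable* if:

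1. its left endpoint carries at least $k+1$ sample points;
2. it contains at most $2K_lk$ sample points;
3. its sample points away from that endpoint are positive and lie in distinct children.

The count in (1) is binomial with mean at least $lk$. The count in (2) is binomial with mean between $K_lk/2$ and $K_lk$. By Chebyshev's inequality, both properties hold with probability tending to one as $l\to\infty$. Property (3) fails with probability at most

$$n_l\sum_{l'>l}\pi_{l'}+\frac{n_l^2}{M_l}\le2^{-l}+\frac1{2l}.$$

In a vulnerable cell, the distances of consecutive positive points from the left endpoint have ratio at least $16/5$. All points outside the cell are farther away than all points inside it. So the cell evolves as in Section 6. Its positive points are gone after $\lceil2K_lk/j\rceil\le4K_l\le t_{n_l}$ rounds, and its negative points remain. Every test point in the cell is then classified as $-1$.

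A positive test point lies in some cell of level $l$ and is independent of the sample. Hence $\liminf_l\mathbb EL_{n_l}(k_{n_l},t_{n_l})\ge1-\varepsilon$. ∎

### A.11 Proof of Theorem 14 (Editing Without Stopping)

Parts (a) and (b) rest on one deterministic observation. Fix $x$, a radius $\rho$ and a label $\sigma$. Suppose that:

(i) the closed ball $B(x,\rho)$ contains at least $k+1$ sample points labeled $\sigma$;

(ii) every sample point in $B(x,3\rho)$ receives the vote $\sigma$ in round one.

Round one then keeps the points in (i) and removes all points labeled $-\sigma$ from $B(x,3\rho)$. From then on, each point in (i) has $k$ others within distance $2\rho$, and all opposite labels are farther away. These points are never deleted, so $g_{k,t}(x)=\sigma$ for all $t\ge1$.

Note also that if $B(x,\rho)$ contains $k+1$ sample points, then all voters in (ii) lie in $B(x,7\rho)$.

**(a)** Let $f$ be the density. Fix a Lebesgue point $x$ of both $f$ and $rf$, with $f(x)>0$ and $r(x)\neq0$. Let $\sigma=s(x)$, and choose $\rho=\rho_n\to0$ with $\mu(B(x,\rho))=8k/n$. Then

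$$n\mu(B(x,7\rho))=O(k),\qquad n\int_{B(x,7\rho)}|r-r(x)|\,d\mu=o(k).$$

The count in (i) eventually has mean at least $4k$, so (i) holds with probability tending to one. By Markov's inequality, so does

$$\sum_{X_i\in B(x,7\rho)}|r(X_i)-r(x)|\le k|r(x)|/2 .$$

Condition on positions that satisfy this inequality and place at least $k+1$ points in $B(x,\rho)$. By Hoeffding's inequality, each vote in (ii) fails with probability at most $e^{-kr(x)^2/8}$. The expected number of these votes is $O(k)$, so (ii) also holds with probability tending to one. Dominated convergence now gives

$$\mathbb E\sup_tL_n(k,t)-R^*\le\int|r(x)|\;\mathbb P\big(g_{k,t}(x)\ne s(x)\text{ for some }t\ge1\big)\,d\mu(x)\to0 .$$

**(b)** Constants may depend on $d$, on Condition 3 and on the constants in the choice of $k_n$. Take $\rho=(8Ck/n)^{1/d}$, so that $\rho^\beta=O(k^{-1/2})$. Let $x$ lie in the support with $|r(x)|\ge K/\sqrt k$, and let $\sigma=s(x)$. For a large enough constant $K$, we have $\sigma r\ge|r(x)|/2$ on the support within $B(x,7\rho)$.

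By Chernoff's bound, except with probability $2e^{-ck}$, property (i) holds and $B(x,7\rho)$ contains $N\le C'k$ sample points. Define

$$Z=\max_{\text{balls }B}\Big|\sum_{X_i\in B\cap B(x,7\rho)}(Y_i-r(X_i))\Big| .$$

Condition 3 implies that $\mu$ has a density. Almost surely, each set of voters therefore consists of the sample points of a ball with its center removed. If (i) holds and (ii) fails, it follows that $Z\ge k|r(x)|/2-2$.

Balls have finite VC dimension. Given the positions, symmetrization and the chaining bound for VC classes give $\mathbb EZ\le C_d\sqrt N$. The bounded differences inequality gives $\mathbb P(Z\ge\mathbb EZ+u)\le e^{-u^2/(2N)}$ (Devroye and Lugosi, 2001, Chapters 2–3).

For large $K$, the probability of a wrong prediction at $x$ in some round is thus at most $C''e^{-c'kr(x)^2}$. After enlarging $C''$, this also holds when $|r(x)|<K/\sqrt k$. Splitting according to $q<\sqrt k\,|r(X)|\le q+1$ and using the margin condition,

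$$\mathbb E\sup_tL_n(k,t)-R^*\le C''C\sum_{q\ge0}e^{-c'q^2}\Big(\frac{q+1}{\sqrt k}\Big)^{1+\nu}=O(k^{-(1+\nu)/2}).$$

**(c)** Fix $x$ as in (a). Let $\rho$ be the distance from $x$ to its $(k+2)$th nearest sample point, so $\rho\to0$ almost surely. Given $\rho$, the $k+1$ nearer labeled points are i.i.d. from the law of $(X,Y)$ conditioned on $X\in B(x,\rho)$.

The probability that they all lie within distance less than $\rho/3$ of $x$ and have label $-s(x)$ thus tends to $(3^{-d}\alpha(x))^{k+1}$. On this event they are each other's $k$ nearest neighbors. They are never deleted, and the prediction at $x$ is wrong for every $t$. Integrate over $x$ and apply Fatou's lemma. ∎

### A.12 Proof of Theorem 15 (Universal Consistency)

Sufficiency follows from Corollary 12. For necessity, we treat the three conditions in turn.

If $k_n\not\to\infty$, then $k_n$ is constant along a subsequence. Theorem 14(c), with uniform features and constant noise level $1/4$, shows inconsistency.

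If $k_n\ge cn$ along a subsequence for some $c\in(0,1)$, take a positive atom of mass $c/4$ and a separate negative atom carrying the remaining mass. With probability tending to one along the subsequence, there are fewer than $j$ positive points and at least $j$ negative ones. All positive points are then deleted in round one, and no negative point is ever deleted. The risk tends to $c/4$, while $R^*=0$.

Finally, if $k_n/n\to0$ and $\limsup t_n=\infty$, place the distribution of Theorem 13 on a coordinate axis of $\mathbb R^d$. ∎
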